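\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\C}{\mathbb C}
\newcommand{\eps}{\varepsilon}

\title{Zero eigenvalues in well-mixed Gaussian random-matrix ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the five Cartan ensembles with zero eigenvalues ($B$,
$D$III-odd and the three chiral ones) exhaust the ways in which a Gaussian
matrix can be singular. We allow arbitrary means and correlated entries, and
assume that the total variance is the same in every direction. Let $\eps$ be
the norm of the covariance of the entries, and $\gamma$ the two-sided spectral
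gap of the self-energy map. If $\eps\le\gamma/100$, a Hermitian ensemble with a
zero level has the exact symmetry of class $B$. If the off-diagonal block of a
chiral ensemble obeys the same conditions, zero levels beyond the chiral index
occur only in class $D$III-odd. The threshold is optimal up to the constant:
for every ratio $\eps/\gamma>2$ we construct ensembles with an extensive number
of zero levels and no symmetry $E\to-E$.
\end{abstract}

Among the Cartan ensembles of random matrices, five have exact zero
eigenvalues (Table~\ref{table1}). Ivanov computed their spectral densities
near zero energy by the supersymmetric method and identified the number of
zero levels with the degree of a character of ${\rm Z}_2$ or
${\rm GL}(1)$~\cite{Ivanov}. In each case the zero levels are explained by a
symmetry which reverses the energy, together with an odd dimension or a chiral
imbalance.

The classification behind this list takes the symmetries as
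given~\cite{AZ,HHZ}, as does recent work on protected zero
levels~\cite{ZhangZhao}. Correlations between matrix elements can also make a
matrix singular. It is therefore not clear whether the list would grow if one
admitted all Gaussian ensembles and asked only for a zero level.

In this paper we find, up to a constant factor, the point at which new
ensembles appear, provided that the variance is the same in every direction.
Two numbers decide the matter. The first, $\eps$, is the largest variance of a
normalized linear combination of the entries. The second, $\gamma$, is the rate
at which repeated scattering by the disorder mixes all states. For
$\eps\le\gamma/100$ we prove an exact lower bound on the rank: the matrix has
full rank, unless a fixed unitary factor makes it antisymmetric of odd size.
Thus the symmetry can be deduced from the zero level. For every ratio
$\eps/\gamma>2$ this conclusion fails, and a positive fraction of all levels
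may lie at zero.

\begin{table}[tb]
\caption{The five Cartan ensembles. Here $X$ is the Hamiltonian in class $B$,
and its off-diagonal block in the other classes. The number $m$ of zero levels
is counted with multiplicity, so that a Kramers pair counts twice.}
\label{table1}
\begin{center}
\begin{tabular}{llccc}
\hline
Class & Matrix $X$ & $\eps$ & $1-\gamma$ & $m$\\
\hline
$B$ & imaginary antisymmetric, odd size $p$ & $2/(p-1)$ & $1/(p-1)$ & $1$\\
$D$III-odd & complex antisymmetric, odd size $p$ & $2/(p-1)$ & $1/(p-1)$ & $2$\\
$A$III, $BD$I, $C$II & complex size $p\times q$, $p\ge q$ & $1/p$ & $0$ & $p-q$\\
\hline
\end{tabular}
\end{center}
\end{table}

Algebraically, the question concerns linear spaces of singular $n\times n$
matrices. Their structure is known when the dimension is at least
$n^2-3n+4$~\cite{dSP}, when the rank is at most four~\cite{EH,HL}, and when the
space is spanned by matrices of rank one or by antisymmetric matrices of rank
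two~\cite{Lovasz}. Exotic singular spaces exist outside these
ranges~\cite{Draisma}. Our hypothesis allows dimensions of order $n$ and does
not restrict the ranks of the generators.

The closest precedent is for antisymmetric matrices with independent entries on
a graph. There the zero levels count unmatched
vertices~\cite{Tutte,Lovasz,Damle}, and an eigenvalue condition guarantees a
perfect matching in a regular graph of even order~\cite{BH}. For correlated
entries, uniform variance or a spectral gap is known to give full
\emph{noncommutative} rank~\cite{Gurvits,KLR}. This does not decide whether the
matrix is singular, as class $B$ shows. The number $\eps$ is the parameter
$v^2$ of Bandeira, Boedihardjo and van Handel~\cite{BBvH}, whose comparison
with a free model does not resolve individual levels.

The next section collects the definitions and results. After some preparation,
we prove the main algebraic statement in Section~\ref{sec-core} and apply it to
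class $B$, and then to $D$III-odd and the chiral classes. The examples are
constructed in Section~\ref{sec-examples}. The last section discusses what the
results imply for the spectral density.

\section{Zero levels in well-mixed ensembles}

A general Gaussian $p\times q$ matrix, with $p\ge q$, has the form
\begin{equation}
X=X_0+\sum_i g_iA_i ,
\end{equation}
where $X_0$ and the finitely many $A_i$ are fixed complex matrices, and the
$g_i$ are independent standard real Gaussian variables. We call the ensemble,
or the family $(A_i)$, \emph{balanced} if
\begin{equation}
\sum_iA_i^\dagger A_i=1_q,\qquad \sum_iA_iA_i^\dagger=\frac qp\,1_p .
\end{equation}
Its self-energy map is $\Phi(Y)=\sum_iA_iYA_i^\dagger$. With $\|\cdot\|$
denoting the Hilbert--Schmidt norm, we put
\begin{equation}
\eps=\max_{\|M\|=1}\sum_i|\tr M^\dagger A_i|^2,\qquad
1-\gamma=\max_{\tr Y=0,\ \|Y\|\le1}\|\Phi(Y)\| .
\end{equation}
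We call it \emph{well mixed} if it is balanced and
\begin{equation}
\eps\le\gamma/100 .
\label{mixed}
\end{equation}
No condition is placed on the mean $X_0$.

All matrices $X$ in Table~\ref{table1} are well mixed for $p\ge202$. So are
many sparse ones. For example, take a Hermitian matrix with independent complex
Gaussian entries of variance $1/d$ on the edges of a $d$-regular graph. Then
$\eps=1/d$, and $\gamma$ is the two-sided gap of the random walk. Hence
(\ref{mixed}) holds on good expanders of a large fixed degree.

The number of zero levels $m=\dim\ker H$ of a Gaussian matrix $H$ is almost
surely constant (see Section~\ref{sec-B}). It is determined as follows.

\begin{theorem}\label{thm-main}
\leavevmode
\begin{itemize}
\item[(a)] Let $H$ be a well-mixed Hermitian ensemble of size $N$ with
$m\ge1$. Then $m=1$, $N$ is odd, and there is a fixed unitary $O$ such that
$OHO^\dagger$ is always imaginary and antisymmetric (class $B$).
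\item[(b)] Let
$H=\left(\begin{smallmatrix}0&X\\X^\dagger&0\end{smallmatrix}\right)$, where
$X$ is a well-mixed $p\times q$ ensemble. Then $m=p-q$, with one exception:
$p=q$ is odd, $m=2$, and in a fixed orthonormal basis
\begin{equation}
H=i\begin{pmatrix}H_1&H_2\\H_2&-H_1\end{pmatrix}
\label{DIII}
\end{equation}
with $H_1$, $H_2$ real antisymmetric (class $D$III-odd).
\item[(c)] If a well-mixed Hermitian ensemble has a degenerate level with
positive probability, then it commutes with a fixed antiunitary operator of
square $-1$. Almost surely, every level is then exactly doubly degenerate.
\end{itemize}
\end{theorem}

Part (c) is a converse of Kramers' theorem. Some hypothesis is needed for it,
since there are irreducible real symmetric pencils all of whose levels are
degenerate~\cite{Lawrence}.

The next result shows how far Theorem~\ref{thm-main} can be extended.

\begin{theorem}\label{thm-examples}
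\leavevmode
\begin{itemize}
\item[(a)] For every $r>2$ there are arbitrarily small $\eps>0$ with the
following property. There exist balanced centered Hermitian ensembles of
arbitrarily large size $N$, with parameters $\eps$ and $\gamma=\eps/r$, such
that
\begin{equation}
m\ge\tfrac14(\eps-2\gamma)N .
\label{extensive}
\end{equation}
\item[(b)] For $N=7,11,15,\dots$ there is a balanced centered Hermitian
ensemble with $m\ge1$ and $\eps\le6/N$, such that all eigenvalues of $\Phi$ on
traceless matrices lie in $(-1,3/N]$.
\end{itemize}
In both families $\tr H\ne0$ almost surely, so the spectrum has no symmetry
$E\to-E$.
\end{theorem}

By part (a), the number $1/100$ in (\ref{mixed}) cannot be replaced by any
number greater than $2$. The count (\ref{extensive}) has the largest possible
order for fixed $r$, since every balanced square ensemble has $m\le\eps N$
[see eq.~(\ref{e-bound})]. By part (b), the gap is needed at both ends of the
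spectrum of $\Phi$.

Theorem~\ref{thm-main} follows from a statement about spaces of matrices.

\begin{theorem}\label{thm-core}
Let $V$ be a complex linear space of $n\times n$ matrices which contains a
well-mixed family $(A_i)$. Suppose that for some $1\le j\le n$ the variety
$V_j=\{A\in V:\dim\ker A\ge j\}$ has codimension less than $j$ in $V$. Then
this codimension is $j-1$, and there is a unitary $J$ such that $JA$ is
antisymmetric for every $A\in V$.
\end{theorem}

In the terminology of Ref.~\cite{KMZ}, a space containing a well-mixed family
has full geometric rank unless it is equivalent to a space of antisymmetric
matrices.

\section{Remarks about notation, zero blocks and tangent spaces}
\label{sec-tools}

In this section and the next, $V$ is a space of $n\times n$ matrices containing
a well-mixed family $(A_i)$. Thus $0<\gamma\le1$, and $\Phi$ preserves both the
identity and the trace. Dimensions are complex, and ``generic'' means
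``in a nonempty Zariski-open set''. A bar denotes complex conjugation. We write
$\delta(t)$ for the distance from $t$ to the nearest multiple of $n$.

The parameter $\eps$ enters the proof through one estimate. Suppose that a
linear map $L$ from $V$ to a Hilbert space has operator norm at most $K$ and
vanishes on a subspace $V'\subset V$ of codimension at most $c$. If $(M_a)$ is
an orthonormal basis of the orthogonal complement of $V'$ in $V$, then
\begin{equation}
\sum_i\|LA_i\|^2\le K^2\sum_{a}\sum_i|\tr M_a^\dagger A_i|^2\le K^2\eps c .
\label{leak}
\end{equation}
We first use it to restrict the zero blocks of $V'$. For $c=0$ this is the
familiar argument that a spectral gap implies expansion of dimensions
(see~\cite{LQWWZ}).

\begin{lemma}\label{lem-block}
Let $T,W\subset\C^n$ be subspaces of dimensions $t,w$, and let $V'\subset V$
have codimension at most $c$. If $u^TAx=0$ for all $x\in T$, $u\in W$,
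$A\in V'$, then
\begin{equation}
t+w\le n+\eps c,\qquad
\gamma\max\{\delta(t),\delta(w)\}\le n-t-w+2\eps c .
\label{block}
\end{equation}
\end{lemma}

\begin{proof}
Let $P$ and $Q$ be the orthogonal projections onto $T$ and $\overline W$. By
(\ref{leak}),
\[
\tr Q\Phi(P)=\sum_i\|QA_iP\|^2\le\eps c .
\]
Since $0\le\Phi(P)\le1$ and $\tr\Phi(P)=t$, the left side is at least
$t-(n-w)$. This is the first inequality.

Put $a=tw/n$ and $a'=(n-t)(n-w)/n$. Splitting $P$ and $Q$ into scalar and
traceless parts gives
\[
2\eps c\ge 2a-2(1-\gamma)\sqrt{aa'}\ge (a-a')+\gamma(a+a').
\]
Here $a-a'=t+w-n$. The sum $a+a'$ is a convex combination of $t$ and $n-t$, and
also of $w$ and $n-w$. The second inequality follows.
\end{proof}

We now double the space. Write $\C^{2n}=E\oplus F$, with points $z=(x,u)$ and
coordinate projections $\pr_E$, $\pr_F$. Each matrix $A$ defines a symmetric
bilinear form
\begin{equation}
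\langle z,z'\rangle_A=u'^TAx+u^TAx' .
\end{equation}
Suppose that subspaces $T,W\subset\C^{2n}$ satisfy $\langle T,W\rangle_A=0$ for
all $A$ in a subspace of $V$ of codimension at most $c$. Then
Lemma~\ref{lem-block} applies to the pairs $(T\cap E,\pr_FW)$ and
$(W\cap E,\pr_FT)$. Adding the results, we find
\begin{gather}
\dim T+\dim W\le2n+2\eps c, \label{double1}\\
\gamma\big[\delta(\dim T\cap E)+\delta(\dim\pr_FT)\big]
\le2n-\dim T-\dim W+4\eps c . \label{double2}
\end{gather}
The square bracket is at least $\delta(\dim T)$. The same statements hold with
$E$ and $F$ interchanged.

Such pairs of subspaces will come from tangent spaces to the variety
\begin{equation}
\mathcal B=\{(x,u): u^TAx=0\ \text{for all }A\in V\}.
\end{equation}
The next lemma is a form of the classical device of differentiating at a point
of maximal rank (compare~\cite{EH,CM}).

\begin{lemma}\label{lem-tangent}
Let $\mathcal Y\subset\mathcal B$ be an irreducible variety and
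$G\subset\C^{2n}$ a subspace. Consider the linear maps
$L_z:V\to G^*$, $A\mapsto\langle z,\cdot\,\rangle_A$. Let $z$ be a smooth point
of $\mathcal Y$ at which $\rank L_z$ is maximal, and put $T=T_z\mathcal Y$ and
$V(z,G)=\ker L_z$. Then
\[
\codim V(z,G)\le\dim G-\dim(G\cap T),\qquad
\langle T,G\cap T\rangle_A=0\quad\text{for }A\in V(z,G).
\]
\end{lemma}

\begin{proof}
Differentiating $\langle z,z\rangle_A=0$ along $\mathcal Y$ gives
$\langle z,T\rangle_A=0$ for every $A\in V$. Hence the image of $L_z$
annihilates $G\cap T$, which bounds the codimension.

Near $z$ the kernels form a holomorphic vector bundle. Given $A\in V(z,G)$ and
$\xi\in T$, we can therefore choose curves $z(\theta)\in\mathcal Y$ and
$A(\theta)\in\ker L_{z(\theta)}$ with $z(0)=z$, $z'(0)=\xi$ and $A(0)=A$. For
$g\in G$, differentiation gives
$\langle\xi,g\rangle_A+\langle z,g\rangle_{A'(0)}=0$. The second term vanishes
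if $g\in T$.
\end{proof}

The following consequence turns approximate information into an exact
statement. If two tangent spaces differ in $y$ dimensions, the loss in
(\ref{double2}) is only of order $\eps y$, whereas the gap demands $\gamma y$.

\begin{lemma}\label{lem-linear}
Let $\mathcal Y\subset\mathcal B$ be a closed irreducible cone of dimension at
least $n$. Suppose that its tangent spaces at a generic pair of points meet in
dimension at least $n/2$. Then $\mathcal Y$ is a linear subspace of dimension
$n$.
\end{lemma}

\begin{proof}
Write $\dim\mathcal Y=n+e$. Let $T_1,T_2$ be the tangent spaces at a generic
pair $(z_1,z_2)$, and define $y\ge0$ by
\[
\dim(T_1\cap T_2)=n+e-y,\qquad \dim(T_1+T_2)=n+e+y .
\]
The ranks in Lemma~\ref{lem-tangent} are maximal on a dense open set of pairs.
So that lemma applies at $z_1$ with $G=T_2$, and at $z_2$ with $G=T_1$. The
space $V(z_1,T_2)\cap V(z_2,T_1)$ has codimension at most $2y$, and its
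elements satisfy $\langle T_1\cap T_2,T_1+T_2\rangle_A=0$.

By (\ref{double1}), $e\le2\eps y\le y$. Thus $n/2\le n+e-y\le n$, and
$\delta(n+e-y)=y-e$. Now (\ref{double2}) gives
\[
\gamma(y-e)\le-2e+8\eps y,\qquad\text{hence}\qquad \gamma y\le8\eps y .
\]
By (\ref{mixed}), $y=0$, and so $e=0$. The generic tangent space is therefore a
fixed subspace of dimension $n$. A smooth point of a cone lies in its own
tangent space, so $\mathcal Y$ is contained in this subspace and equals it.
\end{proof}

Finally we need a fact about subspaces of $\C^n\otimes\C^2=\C^n\oplus\C^n$. It
is an instance of the Kempf--Ness principle~\cite{KN}, and we give a direct
proof. The group ${\rm SL}(2,\C)$ acts on the second factor, and $\tr_1$
denotes the partial trace over the first.

\begin{lemma}\label{lem-KN}
Let $S\subset\C^n\otimes\C^2$ have dimension $s$, and let $0\le b<s/2$. Let
$P_h$ be the orthogonal projection onto $hS$. Suppose that the smaller
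eigenvalue of $\tr_1P_h$ is at most $b$ for every $h\in{\rm SL}(2,\C)$. Then
for some $(a_0,a_1)\ne0$ the map $(x,x')\mapsto a_0x+a_1x'$ has rank at most
$b$ on $S$.
\end{lemma}

\begin{proof}
Let $G:\C^s\to\C^n\oplus\C^n$ be an isometry onto $S$, with components $G_0$
and $G_1$. For a unit vector $a\in\C^2$ put $G_a=a_0G_0+a_1G_1$. Suppose that
$\ell=\min_a\rank G_a>b$. By compactness, the $\ell$-th largest eigenvalue of
$G_a^\dagger G_a$ is at least some $\mu>0$ for all $a$.

Let $\tau(h)\ge1$ be the larger singular value of $h$, and put
$\Delta(h)=\det[(hG)^\dagger hG]$. The singular value decomposition of $h$
gives, for some unit vector $a$,
\[
\Delta(h)=\det\big[\tau^2G_a^\dagger G_a+\tau^{-2}(1-G_a^\dagger G_a)\big]
\ge\mu^\ell\tau^{4\ell-2s}.
\]
Choose $\kappa$ with $b<\kappa<\min(\ell,s/2)$. The function
$\varphi=\Delta\,\tau^{2s-4\kappa}$ tends to infinity with $\tau$, so it
attains its minimum at some $h_*$. Multiplying $h_*$ on the left by an element
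of ${\rm SU}(2)$, we may assume that $\tr_1P_{h_*}=\diag(s-\nu,\nu)$ with
$\nu\le b$.

Move along the curve $\diag(e^{-\theta},e^{\theta})h_*$, $\theta\ge0$. The
derivative of $\ln\Delta$ at $\theta=0$ is $-2(s-\nu)+2\nu$, and $\ln\tau$
increases by at most $\theta$. Hence $\ln\varphi$ changes by at most
$4(\nu-\kappa)\theta+o(\theta)$. This is negative for small $\theta>0$, which
contradicts minimality.
\end{proof}

\section{Antisymmetry from a large kernel}
\label{sec-core}

In this section we prove Theorem~\ref{thm-core}. If $JV$ is antisymmetric, then
$\mathcal B$ contains all the graphs $u=\alpha J^Tx$, which together form a
variety of dimension $n+1$. We reverse this reasoning. We find a component of
dimension greater than $n$, fix the scale $\alpha$ by means of
Lemma~\ref{lem-KN}, and show by Lemma~\ref{lem-linear} that what remains is
linear.

\medskip\noindent\emph{A large component.}
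We use the dimension count of Ref.~\cite{KMZ}. If $\dim Vx=\rho$, the vectors
$u$ with $(x,u)\in\mathcal B$ form a space of dimension $n-\rho$. The matrices
$A\in V$ with $Ax=0$ form a space of dimension $\dim V-\rho$. Stratifying by
$\rho$, we obtain
\[
\dim\mathcal B-n=\dim\{(A,x)\in V\times\C^n:Ax=0\}-\dim V\ge j-\codim V_j .
\]
Thus $\mathcal B$ has an irreducible component $\mathcal B_1$ of dimension
\begin{equation}
d=n+e,\qquad e\ge j-\codim V_j\ge1 .
\label{e-lower}
\end{equation}
It is invariant under the connected group of rescalings
$(x,u)\mapsto(\alpha x,\alpha'u)$.

Write $T_z=T_z\mathcal B_1$ and $V(z)=V(z,\C^{2n})$. Let $\Omega$ be the set of
smooth points of $\mathcal B_1$ at which $V(z)$, $T_z\cap E$ and $T_z\cap F$
all have their minimal dimensions. It is open, dense and invariant under
rescalings. For $z\in\Omega$, Lemma~\ref{lem-tangent} gives
\begin{equation}
\codim V(z)\le n-e,\qquad \langle T_z,T_z\rangle_A=0\quad\text{for }A\in V(z).
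\label{isotropic}
\end{equation}
By (\ref{double1}),
\begin{equation}
e\le\eps(n-e).
\label{e-bound}
\end{equation}
The derivation of (\ref{e-bound}) uses only that the family is balanced. If
every matrix in $V$ has a kernel of dimension at least $m\ge1$, then $e\ge m$,
and we obtain the bound $m\le\eps n$ quoted after Theorem~\ref{thm-examples}.

By (\ref{double2}) and (\ref{mixed}), $\delta(\dim T_z\cap E)\le n/25$. If
$\dim T_z\cap E\ge24n/25$ on $\Omega$, any two of these tangent spaces meet in
dimension greater than $n/2$. Lemma~\ref{lem-linear} then gives $e=0$, contrary
to (\ref{e-lower}). The same argument applies to $F$. Hence
\begin{equation}
\dim T_z\cap E\le n/25,\qquad \dim T_z\cap F\le n/25\qquad(z\in\Omega).
\label{near-graph}
\end{equation}

\medskip\noindent\emph{Comparison of two tangent spaces.}
Put $R_\alpha(x,u)=(\alpha x,u)$. Let $z_0,z_1\in\Omega$ be arbitrary, with
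tangent spaces $T_0,T_1$. We claim that
\begin{equation}
\dim(T_0\cap R_\alpha T_1)\ge0.8\,n\qquad\text{for some }\alpha\ne0 .
\label{align}
\end{equation}

The space $V'=V(z_0)\cap V(z_1)$ has codimension at most $2n$. Define two
subspaces of $\C^n\otimes\C^2$:
\begin{align*}
S&=\{(x,x'):\ (x,\tilde u)\in T_0,\ (x',\tilde u)\in T_1
      \text{ for some }\tilde u\},\\
W&=\{(u,-u'):\ (\tilde x,u)\in T_0,\ (\tilde x,u')\in T_1
      \text{ for some }\tilde x\}.
\end{align*}
For $A\in V'$, eq.~(\ref{isotropic}) gives
$u^TAx=-\tilde u^TA\tilde x=u'^TAx'$. So the bilinear form with matrix
$A\otimes1_2$ vanishes between $W$ and $S$.

To find $s=\dim S$, count the pairs in $T_0\oplus T_1$ with equal
$F$-components, and subtract those whose $E$-components both vanish. Doing the
same for $w=\dim W$, we have
\begin{align*}
s&=2d-\dim\pr_F(T_0+T_1)-\dim(T_0\cap T_1\cap F),\\
w&=2d-\dim\pr_E(T_0+T_1)-\dim(T_0\cap T_1\cap E).
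\end{align*}
For $A\in V'$ we also have $\langle T_0\cap T_1,T_0+T_1\rangle_A=0$. The first
inequality in (\ref{block}) therefore gives
\[
\dim(T_0\cap T_1\cap E)+\dim\pr_F(T_0+T_1)\le n+2\eps n,
\]
and likewise with $E$ and $F$ interchanged. Moreover, (\ref{near-graph}) gives
$2d-n-n/25\le s\le d+n/25$, and (\ref{e-bound}) gives $e\le n/100$. Altogether,
\begin{equation}
s+w\ge2n-4\eps n,\qquad 0.96\,n\le s\le1.05\,n .
\label{sw}
\end{equation}

Fix $h\in{\rm SL}(2,\C)$. For $A\in V'$ the form $A\otimes1_2$ also vanishes
between $(h^T)^{-1}W$ and $hS$. Let $P$ be the orthogonal projection onto $hS$,
and $1-Q$ the orthogonal projection onto the complex conjugate of
$(h^T)^{-1}W$. Apply (\ref{leak}) to $LA=(1-Q)(A\otimes1_2)P$, with $K^2=2$ and
$c=2n$. This gives
\[
\tr Q\,(\Phi\otimes{\rm id})(P)\ge s-4\eps n .
\]
Decompose $P=1_n\otimes\pi+P^\circ$ with $\pi=\frac1n\tr_1P$, and decompose $Q$
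in the same way. The map $\Phi\otimes{\rm id}$ respects this orthogonal
decomposition. It fixes the first part and has norm at most $1-\gamma$ on the
second. The Cauchy--Schwarz inequality on each part gives
\[
\tr Q\,(\Phi\otimes{\rm id})(P)\le
\tfrac12\big(\|P\|^2+\|Q\|^2\big)-\tfrac12\gamma\|P^\circ\|^2 .
\]
Here $\|P\|^2=s$, and $\|Q\|^2=2n-w\le s+4\eps n$ by (\ref{sw}). Consequently
\[
\tr(\pi-\pi^2)=\frac1n\|P^\circ\|^2\le\frac{12\eps}{\gamma}\le0.12 .
\]
We have $0\le\pi\le1$, and the smaller eigenvalue $\lambda$ of $\pi$ is at most
$s/2n\le0.525$. Since $\lambda(1-\lambda)\le0.12<6/49$, it follows that
$\lambda<1/7$.

This holds for every $h$, so Lemma~\ref{lem-KN} applies with $b=n/7$. A
nontrivial relation $a_0x+a_1x'=0$ thus holds on a subspace of $S$ of dimension
at least $0.96\,n-n/7>0.8\,n$. The elements of $S$ with $x=0$ form a space of
dimension at most $\dim T_0\cap F+\dim T_1\cap E\le2n/25$. The same bound holds
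for those with $x'=0$. Hence both coefficients are nonzero, and the relation
reads $x=\alpha x'$ with $\alpha\ne0$. For each solution,
$(\alpha x',\tilde u)$ lies in $T_0\cap R_\alpha T_1$. This proves
(\ref{align}).

\medskip\noindent\emph{A linear subspace of $\mathcal B$.}
Fix $z_0\in\Omega$ and consider
\[
Z=\{z\in\Omega:\dim(T_0\cap T_z)\ge0.8\,n\}.
\]
This set is Zariski-closed in $\Omega$ and invariant under multiplication by
nonzero scalars. Since $R_\alpha T_z=T_{R_\alpha z}$, eq.~(\ref{align}) says
that $Z$ meets every orbit of the one-dimensional group $\{R_\alpha\}$ in
$\Omega$. So $Z$ has an irreducible component of dimension at least $d-1\ge n$.
Its closure $\mathcal Y$ is an irreducible cone.

At a generic point $z\in\mathcal Y$, the space $T_z\mathcal Y$ has codimension
at most one in $T_z$. It therefore meets $T_0$ in dimension at least
$0.8\,n-1$. Two such tangent spaces meet inside $T_0$ in dimension at least
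\[
1.6\,n-2-d\ \ge\ 0.6\,n-3e\ >\ n/2,
\]
where we used $1\le e\le n/100$. By Lemma~\ref{lem-linear}, $\mathcal Y$ is a
linear subspace of dimension $n$. Hence $e=1$, and $\codim V_j=j-1$ by
(\ref{e-lower}).

Since $\mathcal Y\subset\mathcal B$ is linear,
$\langle\mathcal Y,\mathcal Y\rangle_A=0$ for all $A\in V$. Inequality
(\ref{double2}) with $c=0$ shows that $\dim\mathcal Y\cap E$ is $0$ or $n$. As
$\mathcal Y\subset T_z$ for some $z\in\Omega$, it is $0$ by
(\ref{near-graph}). Similarly $\mathcal Y\cap F=0$. Thus $\mathcal Y$ is the
graph $u=J^Tx$ of an invertible matrix, and $x^TJAx=0$ for all $x$. In other
words,
\begin{equation}
JA=-A^TJ^T\qquad(A\in V).
\label{antisym}
\end{equation}

It remains to normalize $J$. By (\ref{antisym}),
\[
JJ^\dagger=\sum_iJA_iA_i^\dagger J^\dagger=\sum_iA_i^TJ^T\bar J\bar A_i,
\qquad\text{so}\qquad
\overline{JJ^\dagger}=\Phi^*(J^\dagger J),
\]
where $\Phi^*$ is the adjoint of $\Phi$. The Hermitian matrices
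$\overline{JJ^\dagger}$ and $J^\dagger J$ have the same eigenvalues, so their
traceless parts have equal norms. But $\Phi^*$ fixes the identity and contracts
the space of traceless matrices by $1-\gamma<1$. Hence $J^\dagger J$ is a
scalar, and we may rescale $J$ to be unitary. This proves
Theorem~\ref{thm-core}.

\section{Class $B$ and Kramers degeneracy}
\label{sec-B}

For any Gaussian matrix $X$, let $V$ be the complex span of $X_0$ and the
$A_i$. A minor of $X$ which vanishes with positive probability vanishes for all
complex values of the $g_i$. By homogeneity and continuity it vanishes on all
of $V$. Hence the rank of $X$ is almost surely the maximal rank in $V$.

Suppose that $X$ is square and well mixed, with a kernel of dimension $j\ge1$.
Then $V_j=V$, and Theorem~\ref{thm-core} gives $j=1$ and a unitary $J$ obeying
(\ref{antisym}). An antisymmetric matrix has even rank, so the size of $X$ is
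odd.

Now let $X=H$ be Hermitian, so that its mean and all $A_i$ are Hermitian. For
Hermitian $A\in V$, eq.~(\ref{antisym}) and its adjoint read
\[
JA=-\bar AJ^T,\qquad AJ^\dagger=-\bar J\bar A .
\]
The unitary matrix $U=\bar JJ$ therefore satisfies $UA=AU^\dagger$, and
\[
\Phi(U^\dagger)=\sum_iA_iU^\dagger A_i=U\sum_iA_i^2=U .
\]
Since $\|U\|=\|U^\dagger\|$ and $\gamma>0$, the matrix $U$ is a scalar. Thus
$J^T$ is a multiple of $J$, which forces $J^T=\pm J$. The minus sign is
impossible for an invertible matrix of odd size. A symmetric unitary matrix can
be written as $J=O^TO$ with $O$ unitary. Then $H^T=-JHJ^{-1}$ becomes
\[
(OHO^\dagger)^T=-OHO^\dagger .
\]
An antisymmetric Hermitian matrix is imaginary. This proves
Theorem~\ref{thm-main}(a).

For part (c), add the identity matrix to the generators of $V$. Suppose that
$H$ has a level of multiplicity $j\ge2$ with positive probability. The Zariski
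closure of $V_j+\C1$ contains $H$ for a set of $(g_i)$ of positive measure,
hence for all complex $g_i$. This closure is a cone and is invariant under
adding scalars, so it equals $V$. Thus $\codim V_j\le1<j$.

Theorem~\ref{thm-core} gives $j=2$ and a unitary $J$ obeying (\ref{antisym}).
Taking $A=1$ shows that $J^T=-J$, and then $JH=\bar HJ$. The antiunitary
operator $\Theta x=\overline{Jx}$ commutes with $H$, and
$\Theta^2=\bar JJ=-1$. By Kramers' theorem all multiplicities are even, and we
have just seen that almost surely none exceeds two. This proves part (c).

\section{Class $D$III-odd and the chiral classes}

In Theorem~\ref{thm-main}(b) we have $m=p+q-2\rank X$. We must therefore find
all cases with $\rank X<q$.

Let $p=q$. By the previous section, a singular $X$ has odd size and a
one-dimensional kernel, so $m=2$. Also $JX=H_2+iH_1$ with real antisymmetric
$H_1$ and $H_2$. Conjugation by $\diag(J,1)$ brings $H$ to the form
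\[
\sigma_x\otimes iH_1+\sigma_y\otimes iH_2 .
\]
A fixed rotation of the Pauli matrices,
$(\sigma_x,\sigma_y)\mapsto(\sigma_z,\sigma_x)$, gives (\ref{DIII}).

Let $p>q$. Complete $X$ to a square matrix $X'$ by appending $p-q$ columns of
independent centered real Gaussian entries of variance $1/p$. The new ensemble
is balanced, and its covariance parameter is $\max(\eps,1/p)$. This equals
$\eps$, because $q=\sum_i\|A_i\|^2\le pq\,\eps$. Let $Y$ be a traceless
$p\times p$ matrix with diagonal blocks $Y_{11}$ and $Y_{22}$ of sizes $q$ and
$p-q$. The new self-energy map acts on it by
\[
\Phi'(Y)=\Phi(Y_{11})+\frac{\tr Y_{22}}p\,1_p
=\Phi\Big(Y_{11}-\frac{\tr Y_{11}}q\,1_q\Big).
\]
The new gap is thus at least $\gamma$, and $X'$ is well mixed.

If $\rank X<q$, then $X'$ is singular. By Theorem~\ref{thm-core}, all its
coefficient matrices then have even rank. But those of the appended entries
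have rank one. Hence $\rank X=q$ and $m=p-q$. The proof of
Theorem~\ref{thm-main} is complete.

\section{Ensembles with zero levels and no spectral symmetry}
\label{sec-examples}

Both examples in Theorem~\ref{thm-examples} couple several zero modes to a
smaller number of additional sites. The mechanism is Tutte's obstruction to a
perfect matching~\cite{Tutte}, which also underlies the zero modes of Majorana
networks~\cite{Damle}. We choose the variances so that $\eps$ and $\gamma$ can
be computed exactly. Complex Gaussian variables below are centered and
circularly symmetric.

For part (a), fix an odd $k\ge3$ and $0<\gamma<1/k$. Choose integers
$\ell>s\ge k$ with $\theta=k\gamma\ell/s<1$, and put
\begin{equation}
H=\begin{pmatrix}
\sqrt{1-\gamma}\,\diag(H_1,\dots,H_\ell)&C\\ C^\dagger&G
\end{pmatrix},\qquad N=k\ell+s .
\end{equation}
The blocks are independent. Each $H_a$ is the balanced Cartan ensemble $B$ of
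size $k$. The $k\ell\times s$ matrix $C$ has independent complex entries of
variance $\gamma/s$. The matrix $G$ is drawn from the Gaussian unitary ensemble
of size $s$, with entries of variance $(1-\theta)/s$.

Label the last block by $0$. Then $\Phi(Y)$ is block diagonal, with
\begin{align*}
\Phi(Y)_{aa}&=\frac{1-\gamma}{k-1}\big[(\tr Y_{aa})1_k-Y_{aa}^T\big]
   +\frac\gamma s(\tr Y_{00})1_k,\\
\Phi(Y)_{00}&=\Big[\frac\gamma s\sum_{a=1}^\ell\tr Y_{aa}
   +\frac{1-\theta}s\tr Y_{00}\Big]1_s .
\end{align*}
In particular $\Phi(1)=1$, so the ensemble is balanced. The map $\Phi$ is
self-adjoint, and its other eigenvalues are:
\begin{itemize}
\item $0$, on off-diagonal blocks and on traceless $Y_{00}$;
\item $\pm(1-\gamma)/(k-1)$, on traceless $Y_{aa}$;
\item $1-\gamma$, on scalar blocks $Y_{aa}$ with zero sum;
\item $1-\gamma-\theta$, on the traceless combination of $1_{k\ell}$ and $1_s$.
\end{itemize}
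The gap is therefore exactly $\gamma$. The coefficient matrices are mutually
orthogonal, with squared norms $2(1-\gamma)/(k-1)$, $\gamma/s$ and
$(1-\theta)/s$. The first is the largest, so
\begin{equation}
\eps=\frac{2(1-\gamma)}{k-1},\qquad
\eps-2\gamma=\frac{2(1-k\gamma)}{k-1}.
\end{equation}
As $\gamma$ runs over $(0,1/k)$, the ratio $\eps/\gamma$ takes every value
$r>2$. Taking $k$ large makes $\eps$ arbitrarily small.

The blocks $H_a$ supply $\ell$ independent zero modes. A combination $x$ of
them is a zero mode of $H$ if $C^\dagger x=0$, which imposes $s$ conditions.
Hence
\[
\frac mN\ge\frac{1-s/\ell}{k+s/\ell}.
\]
As $s/\ell$ decreases to $k\gamma$, the right side tends to
\[
\frac{1-k\gamma}{k+k\gamma}>\frac{1-k\gamma}{2(k-1)}=\frac{\eps-2\gamma}4 .
\]
We fix a rational value of $s/\ell$ sufficiently close to $k\gamma$ and let $s$
and $\ell$ grow in proportion. This gives (\ref{extensive}) for arbitrarily
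large $N$. Finally, $\tr H=\tr G\ne0$ almost surely.

For part (b), attach one site to the ensemble $D$III-odd. Let $k\ge3$ be odd
and $N=2k+1$. Let $X$ be a $k\times k$ antisymmetric matrix whose entries above
the diagonal are independent and complex, of variance $(1-1/N)/(k-1)$. Put
\begin{equation}
H=\begin{pmatrix}0&X&c_1\\X^\dagger&0&c_2\\c_1^\dagger&c_2^\dagger&g\end{pmatrix}.
\end{equation}
The entries of $c_1$ and $c_2$ are complex, and $g$ is real and centered. They
have variance $1/N$ and are independent of each other and of $X$. Again
$\Phi(Y)$ is block diagonal, with $\Phi(Y)_{00}=\tr Y/N$ and
\[
\Phi(Y)_{11}=\frac{1-1/N}{k-1}\big[(\tr Y_{22})1_k-Y_{22}^T\big]
+\frac{Y_{00}}N\,1_k ,
\]
and similarly with $1$ and $2$ interchanged. Thus $\Phi(1)=1$, and the
eigenvalues on traceless matrices are
\[
0,\qquad \pm\frac{1-1/N}{k-1},\qquad -\Big(1-\frac1N\Big).
\]
The positive one is at most $3/N$, and $\eps=2(1-1/N)/(k-1)\le6/N$. The added
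site imposes one condition on the two zero modes of class $D$III-odd, so
$m\ge1$. Also $\tr H=g\ne0$ almost surely. This proves
Theorem~\ref{thm-examples}.

\section{Zero levels and slow modes of the self-energy}

The microscopic densities of Ref.~\cite{Ivanov} consist of a delta function at
zero and a continuous part. Theorem~\ref{thm-main} determines the weight of the
delta function, at finite size, whenever the Hamiltonian or its chiral block is
well mixed. In this range the parity of an antisymmetric matrix and the chiral
index are the only sources of zero levels. They are the invariants described by
the groups ${\rm Z}_2$ and ${\rm GL}(1)$ in the supersymmetric calculation. We
make no claim about the continuous part. An ensemble with the exact symmetry of
class $B$ may have further approximate symmetries, which can affect it.

In both examples the conclusion fails because $\Phi$ has additional modes which
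decay at a rate less than $\eps/2$. In the first example they describe slow
exchange between the blocks. In the second there is a single such mode, with
eigenvalue close to $-1$, which is the remnant of a chiral symmetry broken at
one site. A Hamiltonian with an exact chiral symmetry has the eigenvalue $-1$
itself. For this reason Theorem~\ref{thm-main}(b) assumes the chiral form and
imposes the gap on the block $X$.

We have located the largest admissible constant in (\ref{mixed}) between
$1/100$ and $2$. Its exact value remains open.

\end{document}
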